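# Oracle lower bounds and NP-hardness for the Subset Mangasarian-Fromovitz Condition with application to bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subset Mangasarian-Fromovitz Condition (subMFC) of Käming, Fischer and Zemkoho yields Karush-Kuhn-Tucker (KKT) conditions for Lipschitzian programs from the positive linear independence of one suitable subset of the active constraints. We determine the worst-case cost of finding this subset. For convex piecewise linear problems with $q$ constraints, only one of them nonsmooth, a deterministic algorithm that decides subMFC at a global minimizer from values and subgradients needs at least $2^{q-1}/q$ evaluations. A randomized algorithm with error probability $1/3$ needs at least a third of this number. Trying all subsets is therefore optimal up to a polynomial factor. For explicitly given data, the same holds under the Strong Exponential Time Hypothesis. On these problems, the KKT conditions can be tested in polynomial time, and the error bound condition, the cone-continuity property and calmness are automatic. Deciding subMFC is strongly NP-complete once a single constraint $\max\{s,t\}\le0$ is added to a linear program. It is also NP-hard to distinguish systems for which subMFC holds for every objective from systems for which it fails for almost every linear objective. Finally, the bilevel version of subMFC is strongly NP-hard at partially calm global minimizers, even with one leader variable and a lower level that is linear in the follower's variables.

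**Keywords:** problem qualification, approximate KKT conditions, oracle complexity, NP-completeness, bilevel optimization

## 1. Introduction

Our subject is the program

$$\min_x f(x)\quad\text{s.t.}\quad x\in D:=\{x\in\mathbb R^n\mid g(x)\le0\},\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^q$ are locally Lipschitz continuous. Käming, Fischer and Zemkoho [10] proposed the *Subset Mangasarian-Fromovitz Condition* (subMFC) for this problem. It imposes the Mangasarian-Fromovitz constraint qualification (MFCQ) only on the constraints that are active along one approximate KKT (AKKT) sequence. They proved that subMFC implies the KKT conditions and that, at local minimizers, it follows from quasinormality. They also showed that it can hold when calmness and several weak constraint qualifications (CQs) fail, among them the cone-continuity property (CCP) of [2].

Ease of verification is a main argument for subMFC. According to [10], it generally involves far fewer subgradients than CCP, and a similar argument motivates its extension to disjunctive programs in [11]. For the instances studied below, a *given* subset is indeed easy to check. However, subMFC asserts that a suitable subset *exists*. One would therefore like to have a rule that finds the subset, and a verifiable CQ that replaces quasinormality and describes exactly when the subset exists for all objectives.

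We prove lower bounds for both tasks. They concern convex piecewise linear constraints, for which CCP always holds.

- With a first-order oracle, deciding subMFC takes at least $\binom{q-1}{\lfloor (q-1)/2\rfloor}$ calls in the worst case, or a constant fraction of this number for randomized algorithms with bounded error. This matches exhaustive search up to a polynomial factor (Theorem 3.2 and Proposition 3.3). For explicit data, the base $2$ is optimal under the Strong Exponential Time Hypothesis (Theorem 3.4).
- For linear programs, subMFC is equivalent to the KKT conditions. With one additional constraint $\max\{s,t\}\le0$, subMFC can express the feasibility of an arbitrary binary program, while the KKT conditions express the feasibility of its linear relaxation (Theorem 3.5).
- It is NP-hard to tell whether subMFC holds for all objectives or for almost no linear objective (Theorem 4.4). The weakest CQ that implies subMFC is $\Pi_2^p$-complete (Theorem 4.6).

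The principal application in [10] is the optimistic bilevel problem

$$\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\operatorname*{argmin}_{y'}\{\hat f(x,y')\mid\hat g(x,y')\le0\}.\tag{BP}$$

With the lower-level optimal value $\varphi(x)$, it takes the form

$$\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad\hat g(x,y)\le0,\quad\hat f(x,y)-\varphi(x)\le0.\tag{LLVFR}$$

For this problem, subMFC is called LLVFR-subMFC and is suggested as an alternative to the partial calmness of Ye and Zhu [18]. We obtain the following results.

- If the lower level is accessed through a solver, deciding LLVFR-subMFC can require exponentially many lower-level solves (Theorem 5.1).
- For affine $G,\hat f,\hat g$ and smooth $F$, the subset is found by linear programming at local minimizers. One bilinear term in $\hat f$ makes the decision strongly NP-hard, even at partially calm global minimizers (Proposition 5.2 and Theorem 5.3).

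We know of no earlier complexity bound for subMFC. Example 3.7 of [10] shows that it can fail at a KKT point. The closest hardness results in nonsmooth optimization are those of Tian and So [17] on testing stationarity of nonconvex piecewise affine functions. In our convex instances, stationarity is easy and the qualification is the hard part. Theorem 3.5 is related to the NP-completeness of finding feasible bases, vertices or extreme rays with prescribed properties [1, 6, 14]. Its proof detects sign vectors by the $\ell_1$-norm, a standard device in norm maximization [13]. Hiding one subset from an oracle, as in Theorem 3.2, is a classical argument for matroids [9].

Section 2 collects definitions and elementary facts. The main lower bounds are proved in Section 3 and related to CQs and calmness in Section 4. Section 5 treats bilevel problems, and Section 6 discusses the scope of the results.

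## 2. Preliminaries

We write $[p]:=\{1,\dots,p\}$. The symbols $e_j$, $\mathbf 1$ and $\mathbf 1_E$ denote a unit vector, the all-ones vector and the indicator vector of a set $E$. The convex cone generated by $A$ is $\operatorname{cone}A$, with $\operatorname{cone}\emptyset=\{0\}$. The Clarke subdifferential is denoted by $\partial$. It is locally bounded and has a closed graph [4]. For $\bar x\in D$, let $I(\bar x):=\{j\mid g_j(\bar x)=0\}$.

**Definition 2.1** ([10, Definition 3.5]). *SubMFC* holds at $\bar x\in D$ if some $I\subseteq I(\bar x)$ has the following two properties.

(i) $0\notin\sum_{j\in I}v_j\partial g_j(\bar x)$ for every nonzero $v\in\mathbb R_+^I$.

(ii) There are $u^k\ge0$ and $(x^k,\delta^k,\epsilon^k)\to(\bar x,0,0)$ such that, for all $k$, we have $I=\{j\mid g_j(x^k)=\delta_j^k\}$ and
$$\epsilon^k\in\partial f(x^k)+\sum_{j=1}^qu_j^k\partial g_j(x^k),\qquad g(x^k)\le\delta^k,\qquad (u^k)^\top(g(x^k)-\delta^k)=0.$$

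We call $I\subseteq I(\bar x)$ *qualified* if it satisfies (i). We call it *supporting* if
$$0\in\partial f(\bar x)+\sum_{j\in I}u_j\partial g_j(\bar x)\quad\text{for some }u\in\mathbb R^I_+.$$
A set with both properties is a *witness*. Note that $\bar x$ is a KKT point exactly if $I(\bar x)$ is supporting. The first lemma removes the sequences from Definition 2.1.

**Lemma 2.2.** *A set $I\subseteq I(\bar x)$ satisfies (i) and (ii) if and only if it is a witness.*

*Proof.* Necessity is the argument of [10, Theorem 3.6]. Complementarity gives $u_j^k=0$ for $j\notin I$. If $\{u^k\}$ were unbounded, division by $\|u^k\|$ and passage to a subsequential limit would contradict (i). Hence $\{u^k\}$ has an accumulation point, which shows that $I$ is supporting.

Conversely, let $I$ be a witness and extend its multiplier $u$ by zeros. Then (ii) holds with $x^k=\bar x$, $u^k=u$, $\epsilon^k=0$, $\delta_j^k=0$ for $j\in I$, and $\delta_j^k=1/k$ for $j\notin I$. ∎

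A *polyhedral instance* of (P) has the data
$$f(x)=-b^\top x,\qquad g_j(x)=\max_{a\in A_j}a^\top x,\qquad\bar x=0,$$
with $b\in\mathbb Q^n$ and finite nonempty sets $A_j\subset\mathbb Q^n$. Its constraints form a *polyhedral system*, and the elements of $A_j$ are the *pieces* of $g_j$. We set $A_I:=\bigcup_{j\in I}A_j$ and write $A$ for the set of all pieces. All constraints are active at the origin, and $\partial g_j(0)=\operatorname{conv}A_j$.

**Lemma 2.3.** *The following statements hold for every polyhedral instance.*

(a) *$I$ is qualified if and only if no nontrivial nonnegative combination of $A_I$ vanishes. Equivalently, some $d$ satisfies $a^\top d>0$ for all $a\in A_I$.*

(b) *$I$ is supporting if and only if $b\in\operatorname{cone}A_I$. Equivalently, no $d$ satisfies $b^\top d>0$ and $a^\top d\le0$ for all $a\in A_I$.*

(c) *The origin is a global minimizer if and only if it is a KKT point.*

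(d) *If all constraints are linear, then subMFC is equivalent to the KKT conditions.*

*Proof.* Parts (a) and (b) are the theorems of Gordan and Farkas [15]. Part (c) is (b) for the full index set. For (d), Carathéodory's theorem writes any $b\in\operatorname{cone}A$ as a nonnegative combination of linearly independent gradients. Their indices form a witness. ∎

Thus two linear programs check a given set $I$, and deciding subMFC for polyhedral instances belongs to NP.

For formulas in conjunctive normal form (CNF), assignments are vectors $\xi\in\{\pm1\}^p$. A literal is a pair $(i,\sigma)\in[p]\times\{\pm1\}$, which is true if $\xi_i=\sigma$. A clause is a nonempty set of literals. Satisfiability is NP-complete even if each clause has exactly three literals on distinct variables (3-CNF).

For $0\le l\le p$, we call a formula *$l$-extendable* if every choice of $\xi_1,\dots,\xi_l$ extends to a satisfying assignment. With $l$ as part of the input, deciding this property is $\Pi_2^p$-complete [16].

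## 3. The complexity of the Subset Mangasarian-Fromovitz Condition

We begin with a family of problems whose witnesses can be listed exactly. Let $p\ge2$ and $\tau\in[p-1]$, and let $\mathcal E$ be a family of nonempty subsets of $[p]$. In the variables $(x,t)\in\mathbb R^p\times\mathbb R$, consider

$$\begin{aligned}\min\ &-\sum_{j=1}^px_j-\tau t\\ \text{s.t. }\ &g_j(x,t):=x_j\le0\quad(j\in[p]),\\ &g_0(x,t):=\max\Big\{\max_{j\in[p]}(x_j+t),\ \max_{E\in\mathcal E}\Big(-\sum_{j\in E}x_j\Big)\Big\}\le0.\end{aligned}\tag{1}$$

Here $n=q=p+1$. A *hitting set* of $\mathcal E$ is a set $T\subseteq[p]$ that meets every $E\in\mathcal E$.

**Lemma 3.1.** *The origin is a global minimizer of (1). Its witnesses are exactly the sets $\{0\}\cup([p]\setminus T)$, where $T$ is a hitting set of $\mathcal E$ with $|T|\le\tau$.*

*Proof.* We have $b=(\mathbf 1,\tau)$, and only $g_0$ depends on $t$. Every supporting set therefore has the form $I=\{0\}\cup([p]\setminus T)$.

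If $|T|\le\tau$, choose $T\subseteq T'\subseteq[p]$ with $|T'|=\tau$. Then
$$b=\sum_{j\in[p]\setminus T'}(e_j,0)+\sum_{j\in T'}(e_j,1)\in\operatorname{cone}A_I.$$
The case $T=\emptyset$ proves global optimality. If $|T|>\tau$, then $d=(\mathbf 1_T,-1)$ satisfies $a^\top d\le0$ for all $a\in A_I$, while $b^\top d=|T|-\tau>0$. Hence $I$ is supporting exactly if $|T|\le\tau$.

If $T$ misses some $E\in\mathcal E$, then $(-\mathbf 1_E,0)+\sum_{j\in E}(e_j,0)=0$, so $I$ is not qualified. If $T$ is a hitting set, define
$$d_j=-p\ \ (j\in T),\qquad d_j=1\ \ (j\in[p]\setminus T),\qquad d_{p+1}=p+1.\tag{2}$$
Then $d_j+d_{p+1}\ge1$ for all $j\in[p]$, and $-\sum_{j\in E}d_j\ge p-(p-1)=1$ for all $E\in\mathcal E$. Thus $a^\top d\ge1$ on $A_I$, and $I$ is qualified. ∎

To count subgradient evaluations, we use the following oracle model. The algorithm knows the objective and the linear constraints. For any other constraint $g_j$, it may submit a point $z$. It then receives $g_j(z)$ and one piece $a\in A_j$ with $a^\top z=g_j(z)$, so that $a\in\partial g_j(z)$. The algorithm must work however the oracle breaks ties. All other computation is free.

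**Theorem 3.2.** *Let $q\ge3$, $0\le\varepsilon<1/2$ and*
$$N_q:=\binom{q-1}{\lfloor(q-1)/2\rfloor}\ge\frac{2^{q-1}}q.$$
*Consider the polyhedral instances with $n=q$, with $q-1$ linear constraints, with all pieces in $\{-1,0,1\}^n$, and with a global minimizer at the origin. Let a deterministic or randomized algorithm make at most $M$ oracle calls.*

(a) *If it decides subMFC with error probability at most $\varepsilon$ on each of these instances, then $M\ge(1-2\varepsilon)N_q$.*

(b) *If it returns a witness with probability at least $1-\varepsilon$ on each of these instances that satisfies subMFC, then $M\ge(1-\varepsilon)N_q-1$.*

*Proof.* Use (1) with $p=q-1$ and $\tau=\lfloor p/2\rfloor$. Let $\mathcal E_*$ consist of all $N_q$ subsets of $[p]$ of size $p-\tau$. For $E\in\mathcal E_*$, put $\mathcal E_E:=\mathcal E_*\setminus\{E\}$.

By Lemma 3.1, $\{0\}\cup U$ is a witness exactly if $|U|\ge p-\tau$ and $U$ contains no member of the family. So there is no witness for $\mathcal E_*$. A set with more than $p-\tau$ elements contains at least two members of $\mathcal E_*$. Hence $\{0\}\cup E$ is the unique witness for $\mathcal E_E$.

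Fix an order of all pieces that occur for $\mathcal E_*$. On every instance, let the oracle return the first maximizing piece. If its answer for $\mathcal E_*$ at some point is not the piece $(-\mathbf 1_E,0)$, then deleting that piece changes neither the maximum nor the first maximizer. The answer for $\mathcal E_E$ is then the same.

Run the algorithm on $\mathcal E_*$, and let $R$ be the random set of those $E$ whose pieces are returned. Then $\sum_E\mathbb P(E\in R)\le M$. For the same random choices, the runs on $\mathcal E_*$ and $\mathcal E_E$ coincide unless $E\in R$.

In case (a), the acceptance probabilities of these two runs differ by at least $1-2\varepsilon$. Therefore $1-2\varepsilon\le\mathbb P(E\in R)$, and summation over $E$ gives the claim. In case (b),
$$1-\varepsilon\le\mathbb P(E\in R)+\mathbb P\big(\text{the run on }\mathcal E_*\text{ returns }\{0\}\cup E\big).$$
Summation over $E$ yields $(1-\varepsilon)N_q\le M+1$. ∎

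**Remark 1.** The hidden witness satisfies MFCQ with an inverse polynomial margin. The vector (2) has norm at most $q^{3/2}$, so $\operatorname{conv}A_I$ has distance at least $q^{-3/2}$ from the origin.

The next result shows that Theorem 3.2 is sharp up to a polynomial factor. It also shows that subMFC is exponentially more expensive to verify than the KKT conditions it guarantees.

**Proposition 3.3.** *Consider polyhedral instances with a known bound $L$ on the encoding length of $b$ and of each piece. The KKT conditions can be decided with $\operatorname{poly}(n,q,L)$ oracle calls and running time. With $2^q\operatorname{poly}(n,q,L)$ calls and running time, one can find a witness or prove that none exists.*

*Proof.* By Lemma 2.3, $I$ is qualified exactly if $\{d\mid g_j(d)\le-1,\ j\in I\}$ is nonempty. It is supporting exactly if $\{d\mid b^\top d\ge1,\ g_j(d)\le0,\ j\in I\}$ is empty. For either polyhedron, at most $q$ calls solve the separation problem.

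By [7, Section 6.4], emptiness of a polyhedron with a separation oracle is decidable in time polynomial in the dimension and the maximal encoding length of a defining inequality. Apply the second test to the full index set for the KKT conditions, and both tests to every subset for subMFC. ∎

Knowing all pieces in advance is unlikely to help. The Strong Exponential Time Hypothesis (SETH) states that, for every $\gamma<1$, there is a clause width for which satisfiability with $p$ variables cannot be decided in time $O(2^{\gamma p})$.

**Theorem 3.4.** *Assume SETH and let $\gamma<1$. No deterministic algorithm decides subMFC for explicitly given polyhedral instances in time $2^{\gamma q}$ times a polynomial in the input size. This remains true if only one constraint is nonsmooth and the origin is a global minimizer.*

*Proof.* Cygan et al. [5] proved that, under SETH, the existence of a hitting set of size at most $\tau$ for a family of subsets of $[p]$ cannot be decided in time $2^{\gamma p}$ times a polynomial in the input size. The cases $\tau\notin[p-1]$ and $\emptyset\in\mathcal E$ are trivial. Lemma 3.1 reduces all other cases to subMFC with $q=p+1$. ∎

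The nonsmooth constraint in (1) has many pieces. For NP-completeness, two pieces suffice, which is the least possible number in view of Lemma 2.3(d), unless P = NP. Let $B\in\mathbb Z^{m\times p}$ have columns $B_1,\dots,B_p$, and let $r\in\mathbb Z^m$. In the variables $(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$, consider

$$\min\ -s+pt-r^\top z\quad\text{s.t.}\quad z\le0,\quad\sigma B_i^\top z-t\le0\ \ (i\in[p],\ \sigma=\pm1),\quad\max\{s,t\}\le0.\tag{3}$$

**Theorem 3.5.** *Suppose that $Q:=\{\xi\in\mathbb R^p\mid B\xi\le r\}$ is contained in $[-1,1]^p$. At the origin of (3),*
$$\text{the KKT conditions hold}\iff Q\ne\emptyset,\qquad\quad\text{subMFC holds}\iff Q\cap\{\pm1\}^p\ne\emptyset.$$

*Proof.* Give nonnegative weights $v$ to the gradients of $z\le0$, weights $u_i^\sigma$ to the gradients $a_{i,\sigma}:=(0,-1,\sigma B_i)$, and weights $\alpha,\beta$ to the pieces $(1,0,0)$ and $(0,1,0)$. The resulting combination is
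$$\Big(\alpha,\ \ \beta-\sum_{i=1}^p(u_i^++u_i^-),\ \ B(u^+-u^-)+v\Big).\tag{4}$$
If it equals $b=(1,-p,r)$, then $u^+-u^-\in Q$. Conversely, for $\xi\in Q$, the weights
$$\alpha=1,\qquad\beta=0,\qquad u_i^\pm=\tfrac12(1\pm\xi_i),\qquad v=r-B\xi\tag{5}$$
are nonnegative and produce $b$. This proves the first equivalence.

Let $I$ be a witness, and write $b$ in the form (4) using only constraints in $I$. Since $\alpha=1$, the nonsmooth constraint belongs to $I$. The identity $a_{i,+}+a_{i,-}+2(0,1,0)=0$ then shows that $I$ contains at most one of the constraints $(i,+)$ and $(i,-)$. For $\xi:=u^+-u^-\in Q$, it follows that
$$\sum_{i=1}^p|\xi_i|=\sum_{i=1}^p(u_i^++u_i^-)=p+\beta\ge p.$$
As $Q\subseteq[-1,1]^p$, we obtain $\xi\in\{\pm1\}^p$.

Conversely, let $\xi\in Q\cap\{\pm1\}^p$, and let $I$ contain all constraints except $(i,-\xi_i)$, $i\in[p]$. By (5), $I$ is supporting. Suppose that a combination (4) of $A_I$ vanishes. Then $B(u^+-u^-)\le0$, so $u^+-u^-$ is a recession direction of the nonempty bounded set $Q$. Hence $u^+=u^-$. One of $u_i^+,u_i^-$ is zero for each $i$, so both are. Now (4) gives $v=0$ and $\alpha=\beta=0$. Thus $I$ is qualified. ∎

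**Corollary 3.6.** *Deciding subMFC is strongly NP-complete for polyhedral instances that have a global minimizer at the origin and whose only nonlinear constraint is $\max\{s,t\}\le0$.*

*Proof.* For a 3-CNF formula, let $B\xi\le r$ consist of
$$\pm\xi_i\le1\quad(i\in[p]),\qquad-\sum_{(i,\sigma)\in C}\sigma\xi_i\le1\quad(C\text{ a clause}).\tag{6}$$
Then $r=\mathbf 1$ and $0\in Q$, so the origin is a global minimizer of (3). The sign vectors in $Q$ are exactly the satisfying assignments. All coefficients in (3) are integers of absolute value at most $p$. ∎

## 4. Comparison to constraint qualifications and calmness

We now relate these bounds to the conditions compared in [10, Section 4]. In particular, we ask how far quasinormality can be weakened as a sufficient condition for subMFC.

### 4.1. Error bound, cone-continuity, Abadie's condition and calmness

With the definitions used in [10], none of these conditions has to be tested on our instances.

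**Proposition 4.1.** *Every polyhedral system satisfies the local error bound condition, CCP, and the Abadie and Guignard CQs at the origin. A polyhedral instance is calm at the origin whenever the origin is a minimizer.*

*Proof.* The set $D$ is defined by the linear inequalities $a^\top x\le0$, $a\in A$. Hoffman's theorem [8] bounds the distance to $D$ by a multiple of their largest violation, which gives the error bound.

For every $x$, we have $\partial g_j(x)\subseteq\partial g_j(0)$. Thus $K(x):=\sum_j\mathbb R_+\partial g_j(x)$ lies in the closed cone $K(0)=\operatorname{cone}A$. So $K$ is outer semicontinuous at the origin, which is CCP. The contingent cone and the linearized cone both equal $D$, which gives the Abadie and Guignard CQs.

Finally, a KKT multiplier $\bar u$ satisfies
$$b^\top x\le\bar u^\top g(x)\quad\text{for all }x.\tag{7}$$
Hence $g(x)+\alpha\le0$ implies $f(x)+\|\bar u\|\|\alpha\|\ge0$, which is calmness. ∎

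### 4.2. Quasinormality

Quasinormality fails at $\bar x$ if there are a nonzero $v\ge0$ with $0\in\sum_jv_j\partial g_j(\bar x)$ and points $x^k\to\bar x$ with $g_j(x^k)>0$ whenever $v_j>0$. By positive homogeneity, a polyhedral system is therefore quasinormal at the origin exactly if
$$V(d):=\{j\mid g_j(d)>0\}\quad\text{is qualified for every }d.$$
This property belongs to coNP. Its failure is certified by a set $J$ that is not qualified, together with pieces $a_j\in A_j$ for which the system $a_j^\top d\ge1$, $j\in J$, is solvable.

Under quasinormality, no search is needed. The following observation specializes the quadratic penalty argument of [10, Theorems 3.4 and 4.7], which also underlies the informative multipliers of [3].

**Proposition 4.2.** *If an explicitly given polyhedral instance is quasinormal at the origin and has a minimizer there, then a witness can be computed in polynomial time.*

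*Proof.* The convex quadratic program
$$\min_{d,u}\ -b^\top d+\tfrac12\|u\|^2\quad\text{s.t.}\quad a^\top d\le u_j\quad(j\in[q],\ a\in A_j)$$
is feasible and, by (7), bounded below. So a solution $(d,u)$ exists and can be computed in polynomial time [12]. Its multipliers satisfy $b=\sum_{j,a}\lambda_{j,a}a$ and $u_j=\sum_a\lambda_{j,a}$. If $\lambda_{j,a}>0$, complementarity gives $a^\top d=u_j>0$. Thus $V(d)$ is supporting, and quasinormality makes it qualified. ∎

### 4.3. The weakest constraint qualification that implies subMFC

**Definition 4.3.** A constraint system satisfies *universal subMFC* at $\bar x\in D$ if subMFC holds at $\bar x$ for every locally Lipschitz continuous objective for which $\bar x$ is a local minimizer.

By construction, this is the weakest CQ that can replace quasinormality in [10, Theorem 4.7]. It cannot be recognized efficiently even in a very coarse sense, unless P = NP.

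**Theorem 4.4.** *From a CNF formula $\psi$, one can construct in polynomial time a polyhedral system with $D=\{0\}$ and at most three pieces per constraint such that the following statements hold.*

(a) *If $\psi$ is satisfiable, then subMFC holds at the origin for every locally Lipschitz continuous objective.*

(b) *If $\psi$ is unsatisfiable, then subMFC fails for every continuously differentiable objective whose gradient at the origin has no zero entry.*

*Proof.* Let $\psi$ have $p\ge1$ variables and clauses $C_1,\dots,C_m$. For later use, we include a parameter $0\le l\le p$. The present theorem is the case $l=0$.

The variables are $y\in\mathbb R^{m+l}$ and $w=(w_0,w^+,w^-)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$. Put $\nu:=2p+1$, and let $\alpha,\beta$ range over the $\nu$ coordinates of $w$. The constraints are
$$\max\{\theta y_c,\ \sigma w_i^\rho,\ \rho w_0\}\le0\qquad(c\in[m],\ (i,\sigma)\in C_c,\ \theta,\rho=\pm1),\tag{8}$$
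$$\max\{\sigma y_{m+i},\ \sigma w_i^\rho,\ \rho w_0\}\le0\qquad(i\in[l],\ \sigma,\rho=\pm1),\tag{9}$$
$$\omega w_\alpha\pm\nu w_\beta\le0\qquad(\alpha\ne\beta,\ \omega=\pm1).\tag{10}$$
Constraints (10) force $w=0$, and (8) and (9) force $y=0$. Write $b=(b^y,b^w)$, and choose $\theta\in\{\pm1\}^{m+l}$ with $b_c^y=\theta_c|b_c^y|$ for all $c$. Call an assignment $\xi$ *compatible* if it satisfies $\psi$ and $\xi_i=\theta_{m+i}$ for all $i\in[l]$.

*Step 1: If $b^y$ has no zero entry, every witness yields a compatible assignment.* A supporting set $I$ contains a constraint (8) for each $c\in[m]$. For each $i\in[l]$, it also contains a constraint (9) with $\sigma=\theta_{m+i}$.

If $I$ is qualified, $A_I$ contains no pair of opposite vectors. The third pieces show that all nonsmooth constraints in $I$ have the same $\rho$. The second pieces then show that their literals $(i,\sigma)$ are consistent. Every assignment that makes these literals true is compatible.

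*Step 2: For arbitrary $b$, every compatible assignment $\xi$ yields a witness.* Choose $\alpha$ with $|b_\alpha^w|$ maximal, and a sign $\omega$ with $b_\alpha^w=\omega|b_\alpha^w|$. If $\alpha$ is the coordinate of $w_0$, put $\rho:=\omega$. Otherwise, choose $\rho$ such that $\alpha$ does not belong to the block $w^\rho$. Let $I$ consist of

- one constraint (8) for each $c\in[m]$, with the signs $\theta_c,\rho$ and a literal that is true under $\xi$,
- the constraint (9) with the signs $\xi_i,\rho$ for each $i\in[l]$,
- all constraints (10) with the chosen $\alpha$ and $\omega$.

The first pieces of the selected nonsmooth constraints generate $(b^y,0)$. Moreover, with the convention $\operatorname{sign}0=1$,
$$b^w=\sum_{\beta\ne\alpha}\frac{|b_\beta^w|}\nu\big(\omega e_\alpha+\nu\operatorname{sign}(b_\beta^w)e_\beta\big)+\Big(|b_\alpha^w|-\sum_{\beta\ne\alpha}\frac{|b_\beta^w|}\nu\Big)\omega e_\alpha.$$
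The last coefficient is nonnegative by the choice of $\alpha$, and $\omega e_\alpha$ is the average of two selected gradients. Hence $I$ is supporting.

Define a point $d=(y,w)$ by $y=\theta$, $w^\rho=\xi$ and $w_\alpha=(\nu+1)\omega$. Put $w_0=\rho$ unless $\alpha$ is the coordinate of $w_0$, and set all remaining entries to zero. Then $|w_\beta|\le1$ for $\beta\ne\alpha$, and every piece of every selected constraint has value at least $1$ at $d$. Hence $I$ is qualified.

Now let $l=0$. For (a), apply Step 2 to any $b\in-\partial f(0)$. For (b), apply Step 1 to $b=-\nabla f(0)$. ∎

**Corollary 4.5.** *The following statements hold for polyhedral systems with $D=\{0\}$.*

(a) *Let a property be implied by universal subMFC, and let it imply subMFC for a set of linear objectives of positive Lebesgue measure. Then it is NP-hard to decide.*

(b) *Unless NP = coNP, no CQ in coNP is equivalent to universal subMFC.*

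(c) *Unless P = NP, Proposition 4.2 becomes false if quasinormality is replaced by universal subMFC.*

*Proof.* A property as in (a) holds for the system of Theorem 4.4 exactly if $\psi$ is satisfiable. Universal subMFC is such a property, which gives (b). For (c), run a hypothetical polynomial algorithm with $b=\mathbf 1$, stop it at its time bound, and check whether it has returned a witness. This decides whether $\psi$ is satisfiable. ∎

The same construction determines the exact complexity of the weakest CQ.

**Theorem 4.6.** *Deciding universal subMFC at the origin of a polyhedral system is $\Pi_2^p$-complete.*

*Proof.* By Steps 1 and 2 above, system (8)–(10) satisfies universal subMFC exactly if $\psi$ is $l$-extendable. This proves hardness.

For membership, note that the normal cone to $D$ at the origin is $\operatorname{cone}A$. If the origin is a local minimizer for $f$, then $-\partial f(0)$ meets this cone [4, Section 2.4]. Thus universal subMFC says that
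$$\text{for every }b\in\operatorname{cone}A\text{, some qualified }I\text{ satisfies }b\in\operatorname{cone}A_I.$$
It remains to show that only vectors $b$ of polynomial encoding length matter.

Consider all hyperplanes spanned by vectors from $A\cup\{e_1,\dots,e_n\}$, with normals $c$ of polynomial encoding length. Each $\operatorname{cone}A_I$ is a union of cones with linearly independent generators from $A$. Completing these generators to a basis by unit vectors shows that membership of $b$ depends only on the signs of the numbers $c^\top b$.

Any realized sign pattern gives a solvable system of conditions $c^\top b\ge1$, $c^\top b=0$ or $c^\top b\le-1$. Such a system has a solution whose encoding length is polynomial in $n$ and the maximal length of a row, regardless of the number of rows [15, Theorem 10.2]. ∎

### 4.4. Other subdifferentials

Remark 4 of [10] raises the option of stating subMFC with the regular or the limiting subdifferential. For convex functions, both coincide with Clarke's subdifferential, so the results of Section 3 remain valid. For nonconvex constraints, the limiting version is hard for the second level of the polynomial hierarchy, even for a single objective.

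**Proposition 4.7.** *With the limiting subdifferential in Definition 2.1, deciding subMFC at a global minimizer is $\Sigma_2^p$-hard. This holds for a linear objective and constraints given explicitly by maxima and minima of linear functions.*

*Proof.* The construction is given in Appendix A. ∎

### 4.5. Summary of the comparisons

The table refers to explicitly given polyhedral instances.

| Condition at the origin | Complexity of the decision |
|---|---|
| Error bound, CCP, Abadie CQ, Guignard CQ | always satisfied |
| Calmness at a minimizer | always satisfied |
| KKT conditions, MFCQ | polynomial |
| Quasinormality | in coNP |
| SubMFC, all constraints linear | polynomial |
| SubMFC, one constraint with two pieces and all others linear | strongly NP-complete |
| Universal subMFC | $\Pi_2^p$-complete |

## 5. Application to bilevel optimization problems

Let $H(x,y):=\hat f(x,y)-\varphi(x)$. As in [10], the lower level is assumed to be solvable for every $x$. Problem (LLVFR) is *partially calm* at a local minimizer $(\bar x,\bar y)$ if, for some $\mu>0$,
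$$F(x,y)+\mu H(x,y)\ge F(\bar x,\bar y)$$
at all nearby points with $G\le0$ and $\hat g\le0$. Since $H\ge0$ at such points, this is equivalent to the definition in [10, 18]. We will use that witnesses are invariant under invertible linear changes of variables.

An oracle model is natural here, because values and subgradients of $\varphi$ are obtained by solving the lower level. Theorem 3.2 carries over as follows.

**Theorem 5.1.** *For each $p\ge2$, there is a family of problems (BP) with a linear objective, $p$ linear upper-level constraints coupling $x$ and $y$, and a lower level that is a linear program for fixed $x$, with the following properties. The origin is a partially calm local minimizer of (LLVFR) with $p+2$ active constraints. If the lower-level feasible set is accessed only through a solver that returns one optimal solution for a given $x$, then deciding LLVFR-subMFC with error probability at most $\varepsilon<1/2$ takes at least $(1-2\varepsilon)\binom p{\lfloor p/2\rfloor}$ solver calls in the worst case.*

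*Proof.* Take $n=p+1$, $\tau$, $b$ and one of the families $\mathcal E$ from the proof of Theorem 3.2. Define
$$d:=(-\mathbf 1,2),\qquad\hat A:=\{(e_j,1)\mid j\in[p]\}\cup\{(-\mathbf 1_E/|E|,0)\mid E\in\mathcal E\}.$$
Then $a^\top d=1$ for all $a\in\hat A$. Let $Y$ be the convex hull of $\hat A$ and the additional generators $\pm e_i/3$, $i\in[n]$. Its facet inequalities are inactive at the origin. With $x,y\in\mathbb R^n$ and $y_0\in\mathbb R$, consider
$$\begin{aligned}\min_{x,y_0,y}\ &-b^\top(x+y_0d)\\ \text{s.t. }\ &x_j-y_0\le0\quad(j\in[p]),\\ &(y_0,y)\in\operatorname*{argmin}_{y_0',y'}\{y_0'-x^\top y'\mid y_0'\ge0,\ y'\in Y\}.\end{aligned}$$
Here $H=y_0-x^\top y+\max_{a\in Y}a^\top x$. For $y_0\ge0$ and $\|y\|_1\le1/6$, we get $H\ge y_0+\|x\|_\infty/6$. Since $F$ is linear in $(x,y_0)$, the origin is a partially calm local minimizer.

Pass to the coordinates $(x',y_0,y)$ with $x':=x+y_0d$. The objective and the upper-level constraints become the objective and the linear constraints of (1). Furthermore,
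$$\partial H(0)=\{(a,\ 1-a^\top d,\ 0)\mid a\in Y\}.$$
Every witness contains the constraint $H\le0$, because no other constraint involves $x_n'$. As $(0,1,0)\in\partial H(0)$, a witness cannot contain $-y_0\le0$.

Among the remaining generators, only those arising from $\pm e_i/3$ have a nonzero $y_0$-component, and it is positive. They therefore receive weight zero in every nonnegative combination equal to $0$ or to $(b,0,0)$. Up to positive factors, the other generators are the pieces in (1). So the witnesses are those of Lemma 3.1.

Let the solver return $(0,a)$, where $a$ is the first generator of $Y$, in a fixed order, that maximizes $a^\top x$. The proof of Theorem 3.2(a) now applies unchanged. ∎

### 5.1. Comparison to partial calmness

For fully linear lower levels with affine upper-level constraints, LLVFR-subMFC holds at all local minimizers [10, Section 5.1]. In this case, a witness is also easy to find.

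**Proposition 5.2.** *Let $G,\hat f,\hat g$ be affine, let $F$ be continuously differentiable, and let $\bar z=(\bar x,\bar y)$ be a local minimizer of (LLVFR). Then a witness can be computed by linear programming, in polynomial time if the affine data, $\bar z$ and $\nabla F(\bar z)$ are rational.*

*Proof.* Put $b:=-\nabla F(\bar z)$, and let $a_j$ be the gradients of the active affine constraints. If $b\in\operatorname{cone}\{a_j\}$, a basic representation of $b$ gives a witness. Suppose that this is not the case.

The function $\varphi$ is convex and piecewise affine. Hence $H(\bar z+d)=\min_{c\in\partial H(\bar z)}c^\top d$ for small $d$. A dual solution of the lower level provides some $\bar c\in\partial H(\bar z)$. By Farkas' lemma, the program
$$\min_d\ \bar c^\top d\quad\text{s.t.}\quad a_j^\top d\le0\ \text{ for all }j,\quad b^\top d=1$$
is feasible. Each feasible $d$ is a descent direction that respects the affine constraints. Local optimality thus forces $c^\top d>0$ for all $c\in\partial H(\bar z)$.

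The program therefore has a solution $\bar d$ with value $\theta>0$. Duality gives $\theta b=\bar c+\sum_{j\in J}u_ja_j$, where $u\ge0$ and $a_j^\top\bar d=0$ for $j\in J$. By passing to a basic representation, we may assume that the $a_j$, $j\in J$, are linearly independent.

The set consisting of $J$ and the constraint $H\le0$ is supporting. In any vanishing nonnegative combination of its subgradients, the inner product with $\bar d$ shows that $H$ has weight zero. Linear independence then removes the other weights, so the set is qualified. ∎

The situation changes as soon as the leader controls one cost coefficient of the follower.

**Theorem 5.3.** *Deciding LLVFR-subMFC at a partially calm global minimizer is strongly NP-hard. This holds for problems with one leader variable $x$, a quadratic objective $F$, no upper-level constraints, a lower-level linear program over a fixed polyhedron in which $x$ occurs only as one cost coefficient, and $\varphi(x)=\min\{0,x\}$.*

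*Proof.* For a 3-CNF formula, take the matrix $B\in\mathbb Z^{m\times p}$ from (6). The follower has the variables $y=(t,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$ and solves
$$\min_y\ t+xw\quad\text{s.t.}\quad z\le0,\quad\sigma B_i^\top z-t\le0\ \ (i\in[p],\ \sigma=\pm1),\quad0\le w\le1.$$
The leader minimizes
$$F(x,y):=x(1-w)+(p-1)t-\mathbf 1^\top z.$$
The lower-level constraints imply $t\ge0$ and allow $(t,z)=0$. Hence $\varphi(x)=\min\{0,x\}$, and the origin is feasible for (LLVFR). With $s:=t-x$, we have
$$H=xw+\max\{s,t\},\qquad F=-s+pt-\mathbf 1^\top z-xw.$$
On the whole set $\{\hat g\le0\}$, it follows that $F+H\ge pt-\mathbf 1^\top z\ge0=F(0)$. So the origin is a global minimizer, and partial calmness holds with $\mu=1$.

The term $xw$ has zero gradient at the origin. In the coordinates $(s,t,z,w)$, the gradient of $F$ and the subdifferentials of the active constraints are therefore those of (3) with $r=\mathbf 1$, apart from the additional constraint $-w\le0$. Only this constraint has a nonzero $w$-component, so it does not affect the existence of a witness. By Theorem 3.5, LLVFR-subMFC holds exactly if the formula is satisfiable. ∎

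The computation in [10, Example 5.10] shows that LLVFR-subMFC does not imply partial calmness. Any unsatisfiable formula in Theorem 5.3 gives the opposite non-implication. The two conditions are thus independent.

## 6. Final remarks

The freedom to choose a subset makes subMFC weak, and it also determines the cost of verifying it. On polyhedral instances, the search over all subsets cannot be shortened by more than a polynomial factor in the oracle model. Quasinormality avoids this search. The weakest CQ that implies subMFC does not admit a polynomial rule for the subset, unless P = NP.

These are worst-case statements about a given description of the constraints. They do not affect the use of subMFC when a suitable subset is already known. An explicit maximum of linear functions can also be split into its pieces, after which Lemma 2.3(d) applies. This changes the condition being tested, and for the instances of Theorem 3.2 it produces exponentially many constraints.

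We leave open whether a witness can be found in polynomial time at a local minimizer of a problem with several concave piecewise linear constraints. Its existence follows from [10, Theorem 4.7], but neither Proposition 4.2 nor Proposition 5.2 covers this case.

## Appendix A. SubMFC with the limiting subdifferential

We prove Proposition 4.7. The limiting subdifferential $\partial^L$ of a locally Lipschitz continuous function is locally bounded and has a closed graph. So Lemma 2.2 remains valid with $\partial^L$ in place of $\partial$.

Let $\psi$ have $p$ variables and clauses $C_1,\dots,C_m$, and let $l\le p$. In the variables $z=(z_0,\dots,z_p)$, $w\in\mathbb R^p$ and $y\in\mathbb R^m$, define the linear functions
$$\ell_{i,\sigma}:=w_i+\sum_{c:\,(i,\sigma)\in C_c}y_c,\qquad\ell_0:=-\sum_{i=1}^pw_i-\sum_{c=1}^my_c.$$
Minimize $-\sum_{i=0}^pz_i$ subject to
$$\begin{aligned}g_0&:=\max\{z_0,\ \ell_0,\ -y_1,\dots,-y_m\}\le0,\\ g_{i,\sigma}&:=\max\{z_i,\ \ell_{i,\sigma}\}\le0&&(1\le i\le l,\ \sigma=\pm1),\\ g_i&:=\min_{\sigma=\pm1}\max\{z_i,\ \ell_{i,\sigma}\}\le0&&(l<i\le p).\end{aligned}$$
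Feasibility implies $z\le0$, so the origin is a global minimizer.

For $i>l$, a regular subgradient of $g_i$ at any point is a subgradient of a convex function attaining the minimum there. Hence $\partial^Lg_i(0)$ lies in the union of the two segments $[\nabla z_i,\nabla\ell_{i,\sigma}]$. It contains their endpoints, since each endpoint is the gradient of $g_i$ on a nonempty open cone.

Comparing $z$-components shows that a set is supporting exactly if it contains $g_0$, all $g_i$ with $i>l$, and at least one $g_{i,\sigma}$ for each $i\le l$. Subsets of qualified sets are qualified. It therefore suffices to consider supporting sets $I$ that contain exactly one constraint $g_{i,\xi_i}$ for each $i\le l$.

All subgradients of the constraints have nonnegative $z$-components. A vanishing nonnegative combination for $I$ thus corresponds to an identity
$$\sum_{i=1}^pv_i\ell_{i,\xi_i}+\lambda\ell_0-\sum_{c=1}^m\mu_cy_c\equiv0$$
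with $v,\lambda,\mu\ge0$ and some signs $\xi_{l+1},\dots,\xi_p$. Comparing coefficients gives $v_i=\lambda$ and $\mu_c=\lambda(n_c-1)$, where $n_c$ is the number of literals of $C_c$ that are true under $\xi$.

A nontrivial combination therefore exists exactly if $\xi_1,\dots,\xi_l$ extends to a satisfying assignment. Consequently, subMFC holds exactly if $\psi$ is not $l$-extendable, and deciding this is $\Sigma_2^p$-hard. ∎
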